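\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Geometric tempering cannot weigh modes:\\ a universal lower bound for tempered Langevin dynamics}
\author{Claude}
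\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a multimodal distribution $\pi$ with the tempered Wasserstein flow, i.e.\ Langevin dynamics driven by the moving targets $\mu_0^{1-\lambda_t}\pi^{\lambda_t}$. Tempering is known never to accelerate the Fisher--Rao flow, whereas lower bounds for the Wasserstein flow have been confined to special targets. We prove a lower bound for every smooth dissipative target, in every dimension and for every non-decreasing schedule. If a schedule of length $T$ is accurate for $\pi$ and for bounded, almost flat perturbations of $\log\pi$, then untempered Langevin dynamics from a warm start are comparably accurate at time $(1+T)\exp(CN^{11/12})$. Here $N$ bounds the dimension and the squared distance between modes, and relaxation times are as large as $e^{\Theta(N)}$. Thus tempering does not lower the exponential cost of a bottleneck between modes. A similar bound holds for schedules adapted to the perturbed target, provided that the flow tracks the tempering path. Finally, we show that the perturbation, the warm start and a stretched exponential factor are all necessary.
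\end{abstract}

\section{Introduction}

Many algorithms for sampling from a density $\pi\propto e^{-V_\pi}$ are gradient flows of the Kullback--Leibler (KL) divergence. The Wasserstein (W) flow, realised by the Langevin diffusion, moves mass continuously and is slow when the modes of $\pi$ are separated by a bottleneck. The Fisher--Rao (FR) flow creates and removes mass, and converges at a rate which does not depend on bottlenecks \citep{chen2023}.

The classical remedy for multimodality is tempering \citep{neal2001}. One starts from a simple distribution $\mu_0$ and replaces $\pi$ by $\pi_{\lambda_t}\propto\mu_0^{1-\lambda_t}\pi^{\lambda_t}$, with $\lambda_t$ increasing towards $1$. \citet{crucinio2026} ask whether this accelerates gradient flows. For the FR flow they give a complete answer: no schedule beats $\lambda_t\equiv1$, whatever the target. For the W flow they give upper bounds under strong log-concavity, Gaussian computations and experiments, which point in the same direction.

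For multimodal targets, which are the reason to temper, the evidence is mixed. \citet{chehab2025} prove exponential lower bounds for two explicit targets on the real line. On the other hand, annealing is fast when the path has small Wasserstein action \citep{guo2025a}. This can happen in spite of an exponentially narrow bottleneck, for instance when a symmetry fixes the weights of the modes; see \citet{he2026} for spin systems. A bottleneck therefore gives no lower bound for an individual target.

This is reminiscent of superefficiency in statistics, and we deal with it in the same way \citep{hajek1972}: we consider the worst error over a small neighbourhood of a given target. The schedule may be designed with complete knowledge of $\pi$, but it has to tolerate a bounded perturbation of $\log\pi$ with vanishing gradient and Hessian. With this notion of error the question has a general answer. We establish the following results.
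\begin{itemize}
\item For every smooth dissipative target and every schedule, the error of the tempered W flow at time $T$ is bounded below by the mixing coefficient of the \emph{untempered} diffusion at time $(1+T)e^{o(N)}$, where $N$ is the size of the problem (Theorem~\ref{thm:main}). We assume nothing about the number or the shape of the modes, and the flow may be far from equilibrium.
\item Schedules which depend arbitrarily on the perturbed target obey the same bound, up to a factor $2$, if the flow is required to track the tempering path (Theorem~\ref{thm:track}).
\item These statements are of the right form. Tempering can save an exponential factor in \emph{finding} a warm start (Proposition~\ref{prop:trap}), and the factor $e^{o(N)}$ cannot be replaced by a polynomial (Proposition~\ref{prop:sqrt}).
\end{itemize}

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(r)$ for the closed ball of radius $r$ about the origin, and $E^r=\{x:\dist(x,E)\le r\}$. Measures are identified with their densities. We set $\mu(h)=\int h\,d\mu$, $\osc h=\sup h-\inf h$ and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The relative Fisher information is $I(\mu||\rho)=\int|\nabla\log(\mu/\rho)|^2d\mu$, and $\cE_\rho(h)=\int|\nabla h|^2d\rho$. The Langevin diffusion with potential $U$ is $dX_t=-\nabla U(X_t)dt+\sqrt2\,dB_t$, and $(P_t)_{t\ge0}$ is its semigroup for $U=V_\pi$. The letter $C$ denotes positive constants, changing from line to line, which depend only on the parameters $c,L,\Delta$ introduced below.

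\section{Lower bounds for tempered Wasserstein dynamics}
\label{sec:results}

Let $\mu_0\propto e^{-V_0}$ and $\pi\propto e^{-V_\pi}$ with $V_0,V_\pi\in C^\infty(\real^d)$, and let $\pi_\lambda\propto\mu_0^{1-\lambda}\pi^\lambda$. A \emph{schedule} is a non-decreasing map $\lambda:[0,T]\to[0,1]$, possibly with jumps. The tempered W flow starts at $\mu_0$ and solves
\begin{equation}\label{eq:flow}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi_{\lambda_t}}\Big).
\end{equation}
Equivalently, $\mu_t$ is the law of $X_t$, where $dX_t=\nabla\log\pi_{\lambda_t}(X_t)dt+\sqrt2\,dB_t$ and $X_0\sim\mu_0$.

\begin{assumption}\label{ass:main}
There are $0<c\le1\le L$ and $N\ge d$ such that:
\begin{enumerate}
\item[(i)] $c\,\Id\preceq\nabla^2V_0\preceq L\,\Id$ and $\nabla V_0(0)=0$;
\item[(ii)] $|\nabla V_\pi(x)|\le L(|x|+\sqrt N)$ and $\langle x,\nabla V_\pi(x)\rangle\ge c|x|^2-LN$ for all $x$;
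\item[(iii)] $\|\nabla^2V_\pi\|\le L$ on $\Omega^{c\sqrt N}$, for some Borel set $\Omega$ with $\pi(\Omega)\ge1-1/N$.
\end{enumerate}
\end{assumption}

We regard $c,L$ as fixed and $N$ as large. The size $N$ bounds both the dimension and the squared distance between modes, so high dimension and low temperature are treated together. Every dissipative $V_\pi$ with Lipschitz gradient, as in \citet{chehab2025}, satisfies (ii) and (iii) with $\Omega=\real^d$. The local form of (iii) also admits well separated Gaussian mixtures, whose Hessian is large between the modes. The Poincar\'e constant of $\pi$ is at most $e^{CN}$ (Appendix~\ref{app:reduction}), and this order is attained.

\subsection{Schedules fixed in advance}

For $\Delta>0$ let
\[
\Phi_\Delta=\big\{\phi\in C_c^\infty(\real^d):\ \osc\phi\le\Delta,\ |\nabla\phi|\le N^{-1/5},\ \|\nabla^2\phi\|\le N^{-2/5}\big\}.
\]
For bounded $\phi$ we set $\pi^\phi\propto e^\phi\pi$, and we write $\pi_\lambda^\phi$ and $\mu_t^\phi$ for the tempering path and the flow~\eqref{eq:flow} with target $\pi^\phi$. A perturbation in $\Phi_\Delta$ changes the score, whose natural size is $\sqrt N$, by $o(1)$ uniformly in space.

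\begin{definition}
The \emph{local error} of a schedule $\lambda$ on $[0,T]$ is $\Err_\Delta(\lambda)=\sup_{\phi\in\Phi_\Delta}\TV(\mu_T^\phi,\pi^\phi)$.
\end{definition}

We compare it with the strong mixing coefficient of the stationary untempered diffusion $X$,
\begin{equation}\label{eq:alpha}
\alpha(t)=\sup_{A,B}\big|\mathbb P_\pi(X_0\in A,X_t\in B)-\pi(A)\pi(B)\big|=\sup_A\Var_\pi(P_{t/2}\ind_A).
\end{equation}
The second equality follows from reversibility and the Cauchy--Schwarz inequality. In particular, $\alpha$ is non-increasing and at most $1/4$.

\begin{theorem}[Tempered W]\label{thm:main}
Under Assumption~\ref{ass:main}, there is $C=C(c,L,\Delta)$ such that every schedule $\lambda$ on every interval $[0,T]$ satisfies
\[
\Err_\Delta(\lambda)\ \ge\ 2\tanh(\Delta/2)\;\alpha\Big((1+T)\,e^{CN^{11/12}}\Big)-CN^{-1/12}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:response}. Suppose that $\pi$ has two modes of equal weight, so that $\alpha\approx1/4$ until the untempered diffusion crosses between them. The bound is then $\frac12\tanh(\Delta/2)-o(1)$. This is the distance between $\pi$ and the target in which one mode is favoured by a factor $e^\Delta$, that is, the error made by ignoring the perturbation altogether.

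\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $t=(1+T)e^{CN^{11/12}}$.
\begin{enumerate}
\item[(a)] For every probability measure $\nu\le K\pi$,
\[
\TV(\nu P_t,\pi)\le\frac{K}{2\tanh(\Delta/2)}\big(\Err_\Delta(\lambda)+CN^{-1/12}\big).
\]
\item[(b)] For every Lipschitz $\psi:\real^d\to[0,1]$,
\[
\Err_\Delta(\lambda)\ge2\tanh(\Delta/2)\big(\Var_\pi(\psi)-t\,\cE_\pi(\psi)\big)-CN^{-1/12}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Integrating over level sets gives $\Cov(f(X_0),h(X_t))\le\alpha(t)$ for all $f,h$ with values in $[0,1]$. For (a), take $f=\nu/(K\pi)$. For (b), take $f=h=\psi$; by the spectral theorem the covariance is at least $\Var_\pi(\psi)-t\,\cE_\pi(\psi)$.
\end{proof}

By (a), on the exponential scale tempering can do no more than supply a warm start. By (b), a bottleneck $\cE_\pi(\psi)\le e^{-HN}$ between sets of non-vanishing mass forces $T\ge e^{(H-o(1))N}$, with no loss in the exponent.

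\subsection{Adaptive schedules}

In Theorem~\ref{thm:main} the schedule may depend on $\pi$ but not on $\phi$. Adaptive rules, such as those in \citet[Section 3]{crucinio2026}, do depend on the actual target, and their implementation rests on the approximation $\mu_t\approx\pi_{\lambda_t}$. The next result shows that no rule can maintain this approximation, even with full knowledge of $\phi$.

\begin{theorem}[Tracking]\label{thm:track}
Under Assumption~\ref{ass:main}, there is $C=C(c,L,\Delta)$ such that, for every $T>0$,
\[
\sup_{\phi\in\Phi_\Delta}\ \inf_\lambda\ \sup_{t\le T}\ \TV(\mu_t^\phi,\pi^\phi_{\lambda_t})\ \ge\ \tanh(\Delta/2)\;\alpha\Big((1+T)\,e^{CN^{11/12}}\Big)-CN^{-1/12},
\]
where the infimum is over continuous schedules with $\lambda_0=0$ and $\lambda_T=1$.
\end{theorem}

\subsection{Comparison with existing results}

It has long been observed that the weights of the modes vary along the geometric path and that this harms sampling \citep{woodard2009,mate2023}. \citet{wenliang2020} show that score based methods are insensitive to mixing proportions, and argue heuristically on a Gaussian mixture that annealing freezes the wrong proportions. Theorem~\ref{thm:main} can be seen as a general and quantitative form of their observation.

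The closest rigorous results are the lower bounds of \citet{chehab2025}. They need no perturbation, but they concern two specific pairs $(\mu_0,\pi)$ in dimension one. Theorem~\ref{thm:main} applies to every pair, including those for which the unperturbed flow is fast.

\citet[Theorem 1]{guo2025a} prove that $\KL(\pi||\mu_T)\le\mathcal A/(4T)$, where $\mathcal A$ is the Wasserstein action of the path. \citet{guo2025b} and \citet{chenliu2026} show that the action and the length of the geometric path can be exponentially large. A large action makes this upper bound uninformative, but it does not bound the error from below, because the flow may leave the path and still end close to $\pi$. Excluding this possibility is the main difficulty in Theorem~\ref{thm:main}. Finally, the conditions for torpid mixing in \citet{woodard2009} concern simulated and parallel tempering. These are reversible chains, to which conductance arguments apply directly.

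\section{Response of tempered PDEs to perturbations}
\label{sec:response}

We construct perturbations which change the weights of the modes under the target but not under the flow. While $\lambda_t$ is not close to $1$, the tempered drift sweeps mass through the bulk of $\pi$, and a perturbation placed there can be absorbed by a small change of coordinates. Once $\lambda_t$ is close to $1$, the bottleneck is already closed. Girsanov's theorem cannot make this precise, because its error grows with $T$. We use instead the total entropy production of the flow, which is $O(N)$ for every $T$.

From now on $N$ is larger than a constant depending on $c,L,\Delta$. For smaller $N$ both theorems hold trivially after increasing $C$.

\subsection{Reduction to finitely many temperatures}

Let $g=V_0-V_\pi$ and $U_\lambda=V_0-\lambda g$, so that $\pi_\lambda\propto e^{-U_\lambda}$, and let $\ell=c\sqrt N/4$. We first reduce to bounded $g$ (see Appendix~\ref{app:reduction} for a proof).

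\begin{assumption}\label{ass:bdd}
Assumption~\ref{ass:main}(i) holds, and $g\in C_c^\infty(\real^d)$ satisfies $0\le g\le CN$ and $|\nabla g|\le C\sqrt N$. Moreover, $\|\nabla^2g\|\le C$ on $\Omega^{4\ell}$, where $\Omega\subset B(C\sqrt N)$ and $\pi(\Omega)\ge1-C/N$.
\end{assumption}

\begin{lemma}\label{lem:reduction}
Under Assumption~\ref{ass:main}, there is $C_1=C_1(c,L)$ such that $\alpha(t)\le1/N$ for $t\ge e^{C_1N}$. There is also a target $\tilde\pi$ satisfying Assumption~\ref{ass:bdd} with the following property. For $t\le e^{C_1N}$, $\phi\in\Phi_\Delta$ and every schedule, replacing $\pi$ by $\tilde\pi$ changes $\alpha(t)$ by at most $Ce^{-N}$, and changes $\mu_t^\phi$ and each $\pi_\lambda^\phi$ by at most $Ce^{-N}$ in total variation.
\end{lemma}

Next, polynomially many temperatures suffice however long the schedule is. The proof, in Appendix~\ref{app:stability}, uses a random time change.

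\begin{proposition}[Rounding]\label{prop:round}
Under Assumption~\ref{ass:bdd}, let $N^4\le2^k<2N^4$. For every schedule, every $T$ and every $\phi\in\Phi_\Delta$, replacing $\lambda_t$ by $2^{-k}\lfloor2^k\lambda_t\rfloor$ changes $\mu_T^\phi$ by at most $CN^{-1/4}$ in total variation.
\end{proposition}

\subsection{Perturbations which the flow does not see}

We fix the scales
\[
\eta=N^{-1/12},\qquad G=\sqrt{\eta N}=N^{11/24},\qquad q=\eta G^2=N^{5/6},\qquad w=N^{1/4}.
\]
The following vector field quantifies the sweeping. On almost all of the region where the scores of $\mu_0$ and $\pi$ differ, its flow expands $\pi_\lambda$-mass at rate at least $q/5$ (see Appendix~\ref{app:field} for a proof).

\begin{lemma}\label{lem:field}
Under Assumption~\ref{ass:bdd}, there are a field $b\in C_c^\infty(\real^d;\real^d)$ with $|b|\le C\sqrt N$ and $\|Db\|\le C$, and a Borel set $S_0\subset\Omega$ with
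\begin{equation}\label{eq:S0}
\pi\big(\{x\in\Omega:|\nabla g(x)|\ge G\}\setminus S_0\big)\le CN^{-2/3},
\end{equation}
such that $Q_\lambda=\nabla\cdot b-b\cdot\nabla U_\lambda$ has the following properties. For all $\lambda\in[0,1]$, $|\nabla Q_\lambda|\le CN^{13/24}$ and $\pi_\lambda(Q_\lambda^2)\le CN$. For $\lambda\le1-\eta$, $Q_\lambda\ge q/5$ on $S_0^{2w}$.
\end{lemma}

Given $S\subset S_0$, we call $\phi\in C_c^\infty(\real^d)$ \emph{$S$-admissible} if it is supported in $S^w$ and
\[
\osc\phi\le\Delta,\qquad|\nabla\phi|\le C_0\Delta/w,\qquad\|\nabla^2\phi\|\le C_0\Delta/w^2,
\]
where $C_0$ is the universal constant of Lemma~\ref{lem:bump}. Such functions belong to $\Phi_\Delta$. The next result, proved in Appendix~\ref{app:blind}, says that they have no effect on slowly varying observables.

\begin{proposition}[The flow does not respond]\label{prop:blind}
Under Assumption~\ref{ass:bdd}, let $\psi=P_\tau\ind_A$ for a Borel set $A$ and $\tau\ge1$.
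\begin{enumerate}
\item[(a)] For every schedule on $[0,T]$ there is a Borel set $S\subset S_0$ with $\pi(S_0\setminus S)\le1/N$ such that every $S$-admissible $\phi$ satisfies
\[
|\mu_T^\phi(\psi)-\mu_T(\psi)|\le CN^{-1/12}+e^{C\eta N}\sqrt{T/\tau}.
\]
\item[(b)] Let $\phi$ be $S_0$-admissible. Start the tempered flow with target $\pi^\phi$ from $\pi^\phi_{1-\eta}$, and run it for a time at most $T$ with any schedule taking values in $[1-\eta,1]$. Its final law $\nu$ satisfies
\[
|\nu(\psi)-\pi_{1-\eta}(\psi)|\le CN^{-2/3}+e^{C\eta N}\sqrt{T/\tau}.
\]
\end{enumerate}
\end{proposition}

\subsection{Perturbations which change the weights}

The set $S_0$ misses the region where $\mu_0$ and $\pi$ have nearly the same score. Since $\mu_0$ is strongly log-concave, this region meets at most one mode in a set of non-negligible mass. Admissible perturbations can therefore change all relative weights (see Appendix~\ref{app:tilt} for a proof).

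\begin{proposition}[The target does respond]\label{prop:tilt}
Under Assumption~\ref{ass:bdd}, there is a constant $C_2$ with the following property. Let $\psi=P_\tau\ind_A$ with $\tau\ge e^{C_2\eta N}$, and let $S\subset S_0$ be a Borel set with $\pi(S_0\setminus S)\le1/N$. Then
\[
\sup_{\phi\ S\text{-admissible}}\big(\pi^\phi(\psi)-\pi^{-\phi}(\psi)\big)\ge4\tanh(\Delta/2)\Var_\pi(\psi)-CN^{-2/3}.
\]
\end{proposition}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:track}}

Let $\tau=(1+T)e^{C_3\eta N}$, where $C_3\ge C_2$ is so large that the terms $e^{C\eta N}\sqrt{T/\tau}$ in Proposition~\ref{prop:blind} are at most $1/N$. Since $\eta N=N^{11/12}$ and $\alpha$ is non-increasing, it suffices to prove both bounds with $\alpha(2\tau)$. If $2\tau\ge e^{C_1N}$, they are trivial by Lemma~\ref{lem:reduction}. Otherwise, the same lemma allows us to work under Assumption~\ref{ass:bdd}. Fix a Borel set $A$ and let $\psi=P_\tau\ind_A$.

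For Theorem~\ref{thm:main}, take $S$ from Proposition~\ref{prop:blind}(a). Every $S$-admissible $\phi$ satisfies
\[
|\pi^\phi(\psi)-\mu_T(\psi)|\le\Err_\Delta(\lambda)+CN^{-1/12}.
\]
Applying this to $\phi$ and $-\phi$ and using Proposition~\ref{prop:tilt}, we obtain
\[
2\Err_\Delta(\lambda)\ge4\tanh(\Delta/2)\Var_\pi(\psi)-CN^{-1/12}.
\]
The result follows from~\eqref{eq:alpha} by taking the supremum over $A$.

For Theorem~\ref{thm:track}, let $\epsilon$ be any number larger than its left-hand side, and let $\phi$ be $S_0$-admissible. There is a continuous schedule along which $\mu_t^\phi$ stays within $\epsilon$ of $\pi^\phi_{\lambda_t}$. We use this at time $T$ and at a time at which $\lambda_t=1-\eta$. Markov kernels contract total variation, so Proposition~\ref{prop:blind}(b) gives
\[
|\pi^\phi(\psi)-\pi_{1-\eta}(\psi)|\le2\epsilon+CN^{-2/3}.
\]
Proposition~\ref{prop:tilt} with $S=S_0$ yields $\epsilon\ge\tanh(\Delta/2)\Var_\pi(\psi)-CN^{-2/3}$, and we conclude as before. \qed

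\section{Examples}
\label{sec:examples}

\subsection{Targets with two modes}

\begin{example}[Gaussian mixture]
Let $\pi=\frac12\mathcal N(0,1)+\frac12\mathcal N(m,1)$, the target used by \citet{chehab2025} and \citet{crucinio2026}, and let $\mu_0=\mathcal N(m_0,1)$ with any $m_0\in[0,m]$. For large $m$, Assumption~\ref{ass:main} holds up to a translation, with $N=m^2$, $c=1/8$, $L=1$ and $\Omega=\{|x-m/2|\ge m/4\}$. Let $\psi$ increase linearly from $0$ to $1$ on $[m/2-1,m/2+1]$. Then $\Var_\pi(\psi)\to1/4$ and $\cE_\pi(\psi)\le e^{-(m/2-1)^2/2}$. By Corollary~\ref{cor}(b),
\[
\Err_\Delta(\lambda)\ge\tfrac12\tanh(\Delta/2)-o(1)\qquad\text{whenever}\quad T\le\exp\big(m^2/8-Cm^{11/6}\big).
\]
The exponent $m^2/8$ is the full height of the barrier. The bound holds even for $m_0=m/2$, when by symmetry the unperturbed flow has exactly the right weights at all times. In that case the error in the weights is due entirely to the perturbation.
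\end{example}

\begin{example}[Low temperature]
Fix $d$ and a smooth dissipative $W$ with bounded Hessian and exactly two global minimisers, both non-degenerate. Suppose that $\min W=0$, and let $H$ be the infimum, over paths joining the minimisers, of the maximum of $W$ along the path. Take $V_\pi(x)=NW(x/\sqrt N)$, and let $p,1-p$ be the limiting weights of the two wells. For $0<\delta<H$, choose a smooth function with values in $[0,1]$ which is locally constant on $\{W\le H-\delta/2\}$ and equals $0$ at one minimiser and $1$ at the other. After rescaling, Corollary~\ref{cor}(b) gives
\[
\Err_\Delta(\lambda)\ge2p(1-p)\tanh(\Delta/2)-o(1)\qquad\text{whenever}\quad T\le e^{(H-\delta)N}.
\]
Thus the Arrhenius exponent $H$ of the untempered diffusion is a lower bound for every schedule and every $\mu_0$ satisfying Assumption~\ref{ass:main}(i).
\end{example}

\subsection{What tempering can achieve}

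The following results are proved in Appendix~\ref{app:examples}. In both, $\mu_0$ is a standard Gaussian, Assumption~\ref{ass:main} holds with fixed $c,L$, and $N\to\infty$ with $\Delta$ fixed. The first shows that the warm start in Corollary~\ref{cor}(a) cannot be replaced by $\mu_0$. Its mechanism is the familiar one of continuation methods: tempering steers the flow around a trap of negligible mass.

\begin{proposition}[Avoiding a trap]\label{prop:trap}
There are targets on $\real^2$, schedules of length $O(\log N)$ and $\gamma>0$ such that $\Err_\Delta(\lambda)\to0$, while $\inf_{t\le e^{\gamma N}}\TV(\mu_0P_t,\pi)\to1$.
\end{proposition}

The second shows that the exponent $11/12$ cannot be replaced by a number smaller than $1/2$.

\begin{proposition}[Opening a low barrier]\label{prop:sqrt}
There are targets on $\real$ and schedules of length $N^4$ such that $\Err_\Delta(\lambda)\to0$, while $\alpha\big(\exp(\sqrt N/(3\log N))\big)\to1/4$.
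\end{proposition}

\section{Discussion}

A sampler for a multimodal target has to find the modes and to weigh them. Geometric tempering of the W flow can make the first task exponentially easier. For the second, once the weights have to respond to the target, it saves at most a factor $\exp(CN^{11/12})$. This is a Wasserstein counterpart to the theorem of \citet{crucinio2026} on the FR flow.

It also supports their recommendation to combine transport with reweighting. Under Assumption~\ref{ass:main}, the second moments of $\mu_0$ and $\pi^\phi$ are at most $CN$, and $|\log(\mu_0/\pi^\phi)(x)|\le CN(1+|x|^2)$. By \citet[Proposition 2]{crucinio2026}, the FR flow therefore reaches any fixed accuracy in time $O(\log N)$, uniformly over $\Phi_\Delta$. That statement concerns the PDE and not the cost of its particle approximations. For a weighted algorithm with polynomial cost at low temperature, see \citet{agarwal2026}.

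Our results are for continuous time, monotone schedules and fixed $c,L$, and they are informative only for barriers higher than $N^{11/12}$. They do not cover schedules which are tuned to the exact target and do not track the path. The best exponent lies between $1/2$ and $11/12$, and we do not know its value.

\appendix

\section{Preliminary results}

We use the following known facts about a measure $\rho\propto e^{-U}$ and its Langevin generator $\cL$.
\begin{enumerate}
\item[(F1)] If $\nabla^2U\succeq c\,\Id$, then $\frac c2W_2^2(\nu,\rho)\le\KL(\nu||\rho)\le\frac1{2c}I(\nu||\rho)$, where $W_2$ is the $2$-Wasserstein distance \citep{otto2000,bgl2014}.
\item[(F2)] Adding a bounded function $h$ to $U$ multiplies the Poincar\'e constant by at most $e^{\osc h}$ \citep{bgl2014}. If $\Theta\ge1$ and $\cL\Theta\le-\Theta+K\ind_{B(r)}$, then the Poincar\'e constant is at most $1+CKr^2\exp(\osc_{B(r)}U)$ \citep[Theorem 1.4]{bbcg2008}.
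\item[(F3)] For $p>1$, $\|\sup_{t\ge0}|e^{t\cL}f|\|_{L^p(\rho)}\le\frac p{p-1}\|f\|_{L^p(\rho)}$. This is the maximal theorem, with the constant given by Rota's dilation and Doob's inequality \citep[Chapter IV]{stein1970}.
\item[(F4)] For $b\in C_c^\infty(\real^d;\real^d)$, two integrations by parts give
\[
\rho\big((\nabla\cdot b-b\cdot\nabla U)^2\big)=\rho\big(\operatorname{tr}((Db)^2)+b\cdot\nabla^2U\,b\big).
\]
\end{enumerate}
By the spectral theorem we also have $\cE_\pi(P_\tau\ind_A)\le1/\tau$.

\begin{lemma}\label{lem:bump}
There is a universal $C_0$ such that, for every bounded $E\subset\real^d$, some $\chi_E\in C_c^\infty(\real^d)$ satisfies $\ind_E\le\chi_E\le\ind_{E^w}$, $|\nabla\chi_E|\le C_0/w$ and $\|\nabla^2\chi_E\|\le C_0/w^2$.
\end{lemma}
\begin{proof}
Let $u=\min(\dist(\cdot,E),w)$. The regularisation of \citet{lasry1986} with parameter $w/4$ is a $1$-Lipschitz function within $w/8$ of $u$ whose gradient is $(8/w)$-Lipschitz. Convolving it with a smooth probability kernel supported in $B(w/8)$ gives a smooth $\tilde u$ with the same Lipschitz bounds and $|\tilde u-u|\le w/4$. Compose $\tilde u/w$ with a fixed smooth cutoff equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.
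\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}
\label{app:reduction}

For $\phi\in\Phi_\Delta$ and $\lambda\in[0,1]$, the potential $U=U_\lambda-\lambda\phi$ satisfies $\langle x,\nabla U\rangle\ge\frac{3c}4|x|^2-CN$. For $\Theta(x)=e^{c|x|^2/4}$ this gives
\[
\cL\Theta\le(CN-c^2|x|^2/8)\,\Theta,\qquad\text{hence}\qquad\cL\Theta\le-\Theta+e^{CN}\ind_{B(C\sqrt N)}.
\]
The oscillation of $V_\pi$ on this ball is at most $CN$. By (F2), the Poincar\'e constant of $\pi$ is at most $e^{CN}$, which proves the first claim.

The same inequality gives $\pi_\lambda^\phi(\Theta)\le e^{CN}$. By Dynkin's formula, a tempered or untempered diffusion started from $\mu_0$ or $\pi$ leaves $B=B(R\sqrt N)$ by time $t$ with probability at most $(1+t)e^{CN-cR^2N/4}$. Fix $R=R(c,L)$ such that this probability is at most $e^{-N}$ for $t=e^{C_1N}$, and such that $\pi_\lambda(B^c)\le e^{-N}$ for all $\lambda$.

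Let $\chi$ be a smooth radial cutoff, equal to $1$ on $B$ and supported in $B(2R\sqrt N)$, with $|\nabla\chi|\le C/\sqrt N$ and $\|\nabla^2\chi\|\le C/N$. Let $g_*$ be the minimum of $g$ on $B(2R\sqrt N)$, and set
\[
\tilde g=\chi\,(g-g_*),\qquad\tilde\pi\propto\mu_0e^{\tilde g}.
\]
On $B(2R\sqrt N)$ we have $|\nabla g|\le C\sqrt N$ and $0\le g-g_*\le CN$. The bounds on $\tilde g$ in Assumption~\ref{ass:bdd} follow from the product rule, with $\Omega\cap B$ in place of $\Omega$.

The function $e^{\lambda\tilde g}$ equals $e^{\lambda(g-g_*)}\ge1$ on $B$, and it is at most $e^{\lambda(g-g_*)}+1$ everywhere. Hence
\[
\tilde\pi_\lambda(B^c)\le\frac{\pi_\lambda(B^c)}{\pi_\lambda(B)}+\frac{\mu_0(B^c)}{\mu_0(B)}\le Ce^{-N}.
\]
As $\pi_\lambda$ and $\tilde\pi_\lambda$ have the same conditional law on $B$, they are within $Ce^{-N}$ in total variation, and so are their tilts by $e^{\lambda\phi}$. In particular $\tilde\pi(\Omega\cap B)\ge1-C/N$. The drifts for $\pi$ and $\tilde\pi$ agree on $B$, so coupling the diffusions until they leave $B$ proves the claims on $\mu_t^\phi$ and $\alpha(t)$. \qed

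\medskip
Assumption~\ref{ass:bdd} is in force from here to the end of Appendix~\ref{app:response}.

\subsection{A local Harnack inequality}

The next lemma is a localised form of the coupling by change of measure of \citet{atw2006}. Let $\varepsilon=\exp(-N-\|g\|_\infty)$.

\begin{lemma}\label{lem:harnack}
There is a constant $s_0\in(0,1]$ with the following property. Consider a diffusion with noise $\sqrt2\,dB$ whose drift at each time is $-\nabla(U_\kappa-\kappa'\phi)$, where $\phi\in\Phi_\Delta$ and $\kappa,\kappa'\in[0,1]$ may depend on time. Let $x\in\Omega^\ell$ and $r=|y-x|\le\ell$. For a path functional $F$ with values in $[0,1]$, set $\tilde F(\omega)=F(\omega+\gamma)$, where $\gamma_s=(1-s/s_0)_+(y-x)$. Then, for all $p\ge2$,
\begin{align}
|\E_yF-\E_x\tilde F|&\le Cr+2\varepsilon,\label{eq:lip}\\
\E_yF&\le e^{Cpr^2}(\E_x\tilde F+\varepsilon)^{1-1/p}+\varepsilon.\label{eq:harnack}
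\end{align}
If $F$ depends only on the path from time $s_0$ onwards, then $\tilde F=F$.
\end{lemma}
\begin{proof}
Let $D\subset\Omega^{4\ell}$ be the ball of radius $3\ell$ about $x$. On $D$ the drift is $C$-Lipschitz and bounded by $C\sqrt N$. Up to time $s_0$, modify the drift by composing it with the projection onto $D$; this makes it globally $C$-Lipschitz.

If $s_0$ is small, a path from $x$ or $y$ can leave $D$ by time $s_0$ only if $\sqrt2\sup_{s\le s_0}|B_s|\ge\ell$. By Doob's inequality for $\exp(|B_s|^2/(4s_0))$, this has probability at most $2^{d/2}e^{-\ell^2/(8s_0)}$. Since $\varepsilon\ge e^{-CN}$, a small constant $s_0$ makes this at most $\varepsilon$. The modification thus changes $\E_yF$ and $\E_x\tilde F$ by at most $\varepsilon$.

Let $X$ be the modified diffusion from $x$. Then $X+\gamma$ solves the modified equation from $y$ with an additional drift, which is bounded by $Cr$ and vanishes after time $s_0$. By Girsanov's theorem, the modified diffusions satisfy $\E_yF=\E_x[Z\tilde F]$, where $\E Z=1$ and $\E Z^p\le e^{Cp^2r^2}$. H\"older's inequality and $\tilde F\le1$ give~\eqref{eq:harnack}. For $r\le1$ we have $\E|Z-1|\le(\E Z^2-1)^{1/2}\le Cr$, which gives~\eqref{eq:lip}. For $r>1$, \eqref{eq:lip} is trivial.
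\end{proof}

\section{Stability uniformly in time}
\label{app:stability}

A \emph{staged diffusion} starts from $\mu_0$ and runs through $n$ consecutive time intervals. On the $i$-th interval its generator is
\[
h\mapsto\rho_i^{-1}\nabla\cdot(\rho_ia_i\nabla h),\qquad\rho_i\propto\mu_0e^{g_i},\qquad g_i\in C_c^\infty(\real^d).
\]
We call the $g_i$ its \emph{tilts}. The \emph{mobility} $a_i$ is a smooth field of symmetric positive definite matrices, equal to a multiple of $\Id$ outside a compact set. The diffusion is \emph{standard} if all $a_i=\Id$. We set $g_0=0$ and
\[
J=\sum_{i=1}^n\osc(g_i-g_{i-1}).
\]

On the $i$-th stage, the density of the law with respect to $\rho_i$ evolves by a self-adjoint Markov semigroup. It therefore lies between two positive constants. In the interior of the stage it is differentiable in $L^2(\rho_i)$ and belongs to the form domain $H^1(\mu_0)$, which is common to all these generators. This justifies the differentiations and integrations by parts below.

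Let $\mu_t$ be the law of a standard staged diffusion, and let $i(t)$ be the current stage. Within a stage, $\KL(\mu_t||\rho_i)$ decreases at rate $I(\mu_t||\rho_i)$. When $\rho_{i-1}$ is replaced by $\rho_i$, it increases by at most $\osc(g_i-g_{i-1})$. Hence
\begin{equation}\label{eq:entropy}
\int_0^TI(\mu_t||\rho_{i(t)})\,dt\le J.
\end{equation}

\subsection{Perturbation of the mobility}

Entropy production is known in stochastic thermodynamics to control the response to kinetic perturbations \citep{dechant2020,vanvu2026}. We need the following non-infinitesimal version.

\begin{lemma}\label{lem:mobility}
Let $\mu_t$ be the law of a standard staged diffusion. Let $\nu_t$ be the law obtained with the same stages and tilts, and with mobilities satisfying $\|a_i-\Id\|\le\delta\le1/2$. Then $\TV(\mu_T,\nu_T)\le\delta\sqrt J/2$.
\end{lemma}
\begin{proof}
On a stage, let $f=\mu_t/\rho_i$, $k=\nu_t/\rho_i$ and $v=\log(f/k)$. Then
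\begin{align*}
\frac d{dt}\KL(\mu_t||\nu_t)&=-\int\nabla v\cdot\nabla f\,d\rho_i+\int\nabla(f/k)\cdot a_i\nabla k\,d\rho_i\\
&=\int\nabla v\cdot\big((a_i-\Id)\nabla\log f-a_i\nabla v\big)\,d\mu_t\\
&\le\int\Big(\delta|\nabla v||\nabla\log f|-\tfrac12|\nabla v|^2\Big)d\mu_t\ \le\ \frac{\delta^2}2I(\mu_t||\rho_i).
\end{align*}
We conclude by~\eqref{eq:entropy} and Pinsker's inequality.
\end{proof}

\subsection{Perturbation of the potential}

A small change of potential is a small change of mobility followed by a small change of clock. We hide the change of clock by randomising the durations of the stages.

\begin{lemma}\label{lem:potential}
Let $\mu_t,\mu_t'$ be the laws of two standard staged diffusions on the same $n$ stages, with tilts $g_i$ and $g_i+r_i$. Suppose that $|r_i|\le\zeta$ and that both have $J\le CN$. Then, for $\zeta\le\delta\le1/8$,
\[
\TV(\mu_T,\mu_T')\le C\big(\delta\sqrt N+\sqrt n\,\zeta/\delta\big).
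\]
\end{lemma}
\begin{proof}
By rescaling a fixed density, choose a probability density $p$ supported in $[1-\delta,1+\delta]$ such that $\sqrt p$ is $C\delta^{-3/2}$-Lipschitz. Let $\theta_1,\dots,\theta_n$ be independent with density $p$, and multiply the duration $\tau_i$ of the $i$-th stage by $\theta_i$. With these durations, let $Y$ have tilts $g_i$ and mobilities $e^{r_i}\Id$, and let $Y'$ be standard with tilts $g_i+r_i$.

Multiplying a duration by $\theta_i$ has the same effect as multiplying the mobility by $\theta_i$. We have $|\theta_ie^{r_i}-1|\le4\delta$, so Lemma~\ref{lem:mobility} applies conditionally on $\theta$. It shows that the final laws of $Y$ and $Y'$ are within $C\delta\sqrt N$ of $\mu_T$ and $\mu_T'$, respectively.

It remains to compare $Y$ and $Y'$. Fix a stage and a starting point, and let $(Y_u)_{u\ge0}$ run forever with the generator of $Y$ on this stage. The generator of $Y'$ is $e^{-r_i}$ times this generator. So the endpoints of the stage can be realised as
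\[
Y_{\theta_i\tau_i}\quad\text{and}\quad Y_{A^{-1}(\theta_i\tau_i)},\qquad\text{where }A(u)=\int_0^ue^{r_i(Y_s)}ds.
\]
Rescale time so that $\tau_i=1$. Given the path of $Y$, the two evaluation times have densities $p$ and $(p\circ A)A'$. Both vanish unless $|u-1|\le4\delta$, and on this interval $|A(u)-u|+|A'(u)-1|\le C\zeta$. Therefore
\[
\big\|\sqrt p-\sqrt{(p\circ A)A'}\big\|_{L^2}\le C\zeta\delta^{-3/2}\delta^{1/2}+C\zeta\le C\zeta/\delta.
\]
The Hellinger affinity $\int\sqrt{d\mu\,d\nu}$ does not decrease under measurable maps. The two transition kernels of the stage thus have affinity at least $1-C\zeta^2/\delta^2$, from every starting point. Integrating out the stages one at a time, the laws of the two sequences of endpoints have affinity at least $1-Cn\zeta^2/\delta^2$. Their total variation distance is then at most $C\sqrt n\,\zeta/\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}

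Let $\lambda^{(j)}=2^{-j}\lfloor2^j\lambda\rfloor$ for $j\ge k$. By monotonicity, $\lambda^{(j)}$ and $\lambda^{(j+1)}$ are constant on a common partition into $n\le2^{j+1}+1$ intervals. They define standard staged diffusions with tilts $\lambda^{(j)}(g+\phi)$ and $\lambda^{(j+1)}(g+\phi)$. Both have $J\le\osc(g+\phi)\le CN$, and their tilts differ by at most $\zeta=CN2^{-j}$.

Lemma~\ref{lem:potential} with $\delta=(N2^{-j})^{1/4}$ bounds the distance between their final laws by $CN^{3/4}2^{-j/4}$. The sum over $j\ge k$ is at most $CN^{-1/4}$. As $j\to\infty$ the drifts converge uniformly to that of the schedule $\lambda$, so the final laws converge to $\mu_T^\phi$ by Girsanov's theorem. \qed

\section{Auxiliary results for Section~\ref{sec:response}}
\label{app:response}

\subsection{Proof of Lemma~\ref{lem:field}}
\label{app:field}

Let $\beta=-(1-\dist(\cdot,\Omega^\ell)/\ell)_+\nabla g$. This field is $C$-Lipschitz, bounded by $C\sqrt N$, supported in $\Omega^{2\ell}$ and equal to $-\nabla g$ on $\Omega$. Fix a probability density $k$ on $(-1,1)$ which is the square of a smooth compactly supported function, so that $\int k'^2/k<\infty$. Let $Z\in\real^d$ have independent coordinates with density $k$, and define
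\[
b(x)=\E\,\beta(x+\sigma Z),\qquad\sigma=c_1N^{-1/24}.
\]
Since $|\sigma Z|\le c_1G$, a small constant $c_1$ gives $|b-\beta|\le G/2$. The field $b$ is smooth and supported in $\Omega^{3\ell}$, with $|b|\le C\sqrt N$ and $\|Db\|\le C$. Let $\Sigma$ be the vector with entries $(k'/k)(Z_j)$. Integration by parts gives
\[
\nabla(\nabla\cdot b)(x)=-\sigma^{-1}\E\big[D\beta(x+\sigma Z)^\top\Sigma\big],
\]
whose norm is at most $C\sqrt d/\sigma\le CN^{13/24}$. On the support of $b$ we have $|\nabla U_\lambda|\le C\sqrt N$ and $\|\nabla^2U_\lambda\|\le C$. It follows that $|\nabla Q_\lambda|\le CN^{13/24}$ and, by (F4), that $\pi_\lambda(Q_\lambda^2)\le CN$.

Now let
\[
S_0=\{x\in\Omega:\ |\nabla g(x)|\ge G,\ |Q_1(x)|\le q/4\}.
\]
Chebyshev's inequality gives~\eqref{eq:S0}, because $N/q^2=N^{-2/3}$. On $S_0$ we have $-b\cdot\nabla g\ge|\nabla g|(|\nabla g|-G/2)\ge G^2/2$. For $\lambda\le1-\eta$ we deduce that
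\[
Q_\lambda=Q_1-(1-\lambda)\,b\cdot\nabla g\ge-q/4+q/2=q/4\qquad\text{on }S_0.
\]
Over a distance $2w$, $Q_\lambda$ changes by at most $CN^{19/24}=o(q)$, so $Q_\lambda\ge q/5$ on $S_0^{2w}$. \qed

\subsection{Proof of Proposition~\ref{prop:blind}}
\label{app:blind}

We need two further lemmas. The first absorbs an admissible perturbation into a change of coordinates, using the flow method of \citet{moser1965}.

\begin{lemma}\label{lem:moser}
Let $\phi$ be $S_0$-admissible. For $\lambda\in[0,1-\eta]$ there are smooth diffeomorphisms $\Psi_\lambda$, equal to the identity outside $S_0^{2w}$, and functions $r_\lambda\in C_c^\infty(\real^d)$ such that $\Psi_0$ is the identity and
\begin{gather}
(e^{-U_\lambda+\lambda\phi}\circ\Psi_\lambda)\det D\Psi_\lambda=e^{-U_\lambda+r_\lambda},\qquad|r_\lambda|\le N^{-10},\label{eq:pullback}\\
\|D\Psi_\lambda-\Id\|\le CN^{-7/12},\qquad|\Psi_\lambda-\Psi_{\lambda'}|\le CN^{-1/6}|\lambda-\lambda'|.\label{eq:psi}
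\end{gather}
\end{lemma}
\begin{proof}
For $s\in[0,1]$ let $\rho_s=e^{-U_\lambda+s\lambda\phi}$ and
\[
Q=\rho_s^{-1}\nabla\cdot(\rho_sb)=Q_\lambda+s\lambda\,b\cdot\nabla\phi.
\]
We have $|b\cdot\nabla\phi|\le CN^{1/4}$ and $|\nabla(b\cdot\nabla\phi)|\le C$. By Lemma~\ref{lem:field},
\[
Q\ge q/6\ \text{ on }S_0^{2w},\qquad|\nabla Q|\le CN^{13/24}\le q/w,\qquad|\partial_\lambda Q|=|b\cdot\nabla(g+s\phi)|\le CN.
\]
Let $\Gamma_u$ be the flow of $b$. Let $\theta=w/(C\sqrt N)$, with $C$ such that $\theta|b|\le w$. For $0\le u\le\theta$ define
\[
F_u(x)=\phi(\Gamma_{-u}x)\exp\Big(-\int_0^uQ(\Gamma_{-v}x)\,dv\Big).
\]
This function solves $\partial_uF+b\cdot\nabla F+QF=0$ with $F_0=\phi$. If $\Gamma_{-u}x$ lies in the support of $\phi$, then the trajectory from $\Gamma_{-u}x$ to $x$ stays in $S_0^{2w}$. Since also $\|D\Gamma_{-v}\|\le C$, we obtain
\[
|F_u|\le Ce^{-qu/6},\qquad|\nabla F_u|\le\frac Cw(1+qu)e^{-qu/6},\qquad|\partial_\lambda F_u|\le CNu\,e^{-qu/6}.
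\]
Set $\xi_s=-\lambda b\int_0^\theta F_u\,du$. This is a smooth field supported in $S_0^{2w}$, and
\[
\|D\xi_s\|\le\frac Cq+\frac{C\sqrt N}{qw}\le CN^{-7/12},\qquad
|\partial_\lambda\xi_s|\le\frac{C\sqrt N}q+\frac{CN^{3/2}}{q^2}\le CN^{-1/6}.
\]
The equation for $F$ gives
\[
\lambda\phi+\rho_s^{-1}\nabla\cdot(\rho_s\xi_s)=\lambda F_\theta,\qquad\text{and}\qquad|F_\theta|\le C\exp(-N^{7/12}/C)\le N^{-10}.
\]
Let $\Psi^s$ solve $\partial_s\Psi^s=\xi_s(\Psi^s)$, starting from the identity, and put $\Psi_\lambda=\Psi^1$. By Liouville's formula,
\[
\partial_s\log\big(\rho_s(\Psi^s)\det D\Psi^s\big)=\lambda F_\theta(\Psi^s).
\]
Integrating over $s$ gives~\eqref{eq:pullback}. Gr\"onwall's lemma and the bounds on $\xi_s$ give~\eqref{eq:psi}. For $\lambda=0$ we have $\xi_s=0$.
\end{proof}

Let $X^\phi$ be the tempered diffusion with target $\pi^\phi$, and let
\[
h_t(x)=\E[\psi(X^\phi_T)\mid X^\phi_t=x].
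\]
The second lemma says that $h_t$ varies slowly while $\lambda_t\ge1-\eta$. We use repeatedly that, for $\lambda\ge1-\eta$, the densities $\pi_\lambda$ and $\pi^\phi_\lambda$ are within a factor $e^{C\eta N}$ of $\pi$.

\begin{lemma}\label{lem:energy}
Let $\phi\in\Phi_\Delta$. If the schedule is piecewise constant on $[t_*,T]$ with values in $[1-\eta,1]$, then
\[
\sup_{t_*\le t\le T}\cE_\pi(h_t)+\int_{t_*}^T\|\partial_th_t\|^2_{L^2(\pi)}dt\le e^{C\eta N}/\tau.
\]
\end{lemma}
\begin{proof}
Write $\rho_t=\pi^\phi_{\lambda_t}$. Within a stage, $h_t$ solves the backward equation of a generator which is self-adjoint in $L^2(\rho_t)$. Hence
\[
\cE_{\rho_t}(h_t)+2\int_t^T\|\partial_sh_s\|^2_{L^2(\rho_s)}ds
\]
is constant within each stage. Going backwards across a jump of the schedule of size $\delta$, it is multiplied by at most $e^{\delta\osc(g+\phi)}\le e^{CN\delta}$. The jumps add up to at most $\eta$, and at time $T$ the expression is at most $e^{C\eta N}\cE_\pi(\psi)\le e^{C\eta N}/\tau$. Comparing $\rho_t$ with $\pi$ concludes the proof.
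\end{proof}

We now prove part (a). By Proposition~\ref{prop:round}, applied to $\phi$ and to $0$, we may assume that $\lambda_t=\kappa_i$ on $[t_{i-1},t_i)$, where
\[
0=t_0<\dots<t_n=T,\qquad0=\kappa_0\le\kappa_1<\dots<\kappa_n\le1,\qquad n\le3N^4.
\]
Let $m\ge0$ be the last index with $\kappa_m\le1-\eta$, and let $t_*=t_m$. We have $\mu_T^\phi(\psi)=\mu_0(h_0)$ and $\mu_T(\psi)=\mu_T(h_T)$. We therefore have to bound the change of $\mu_t(h_t)$, where $\mu_t$ is the \emph{unperturbed} flow, over $[0,t_*]$ and over $[t_*,T]$.

\paragraph*{Step 1: the interval $[0,t_*]$.}
Let $\phi$ be $S_0$-admissible. For $1\le i\le m$ write $\Psi_i=\Psi_{\kappa_i}$, and let $\Psi_0$ and $\Psi_{m+1}$ be the identity. Let $Z$ be the staged diffusion on $[0,t_*]$ with tilts $\kappa_ig+r_{\kappa_i}$ and mobilities
\[
a_i=(D\Psi_i)^{-1}(D\Psi_i)^{-\top}.
\]
By~\eqref{eq:pullback} and the chain rule, $\Psi_i$ carries the invariant measure and the Dirichlet form of the $i$-th stage of $Z$ to those of the $i$-th stage of $X^\phi$. On this stage $\Psi_i(Z_t)$ therefore has the transition probabilities of $X^\phi$, and $\E\,h_t(\Psi_i(Z_t))$ is constant. It follows that
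\[
\E\,h_{t_*}(Z_{t_*})-\mu_0(h_0)=\sum_{i=0}^m\E\big[h_{t_i}(\Psi_{i+1}(Z_{t_i}))-h_{t_i}(\Psi_i(Z_{t_i}))\big].
\]
The two points in each term either coincide or both lie in $S_0^{2w}\subset\Omega^\ell$. Continue $X^\phi$ after time $T$ by the Langevin diffusion with potential $V_\pi$. Then $h_t(x)$ is the probability of being in $A$ at time $T+\tau$, and $\tau\ge s_0$, so~\eqref{eq:lip} applies with $\tilde F=F$. Together with~\eqref{eq:psi}, it bounds the sum in absolute value by $CN^{-1/6}+2(n+1)\varepsilon\le CN^{-1/6}$.

The tilts of $Z$ have $J\le CN+4nN^{-10}\le CN$, and $\|a_i-\Id\|\le CN^{-7/12}$. By Lemma~\ref{lem:mobility}, replacing each $a_i$ by $\Id$ changes the law of $Z_{t_*}$ by at most $CN^{-1/12}$. By Lemma~\ref{lem:potential} with $\zeta=N^{-10}$ and $\delta=1/N$, removing the $r_{\kappa_i}$ then changes it by at most $CN^{-1/2}$. The resulting law is $\mu_{t_*}$. We conclude that
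\begin{equation}\label{eq:early}
|\mu_{t_*}(h_{t_*})-\mu_0(h_0)|\le CN^{-1/12}.
\end{equation}
If $t_*=T$, this proves (a) with $S=S_0$. From now on $t_*<T$.

\paragraph*{Step 2: the set $S$.}
Let $f_t=\mu_t/\pi_{\lambda_t}$ and $f^*=\sup_{t_*\le t<T}f_t$. We choose $S$ so that $f^*$ is not too large on $S^w$.

The function $u_t=\mu_t/(\mu_0e^{\lambda_tg})$ is a constant multiple of $f_t$. By reversibility, it evolves on the $i$-th stage under the Langevin semigroup with potential $U_{\kappa_i}$. At the start of that stage it is multiplied by $e^{-(\kappa_i-\kappa_{i-1})g}$. For $t\in[t_{i-1},t_i)$ this gives
\[
u_t(x)=\E_xF,\qquad F=\exp\Big(-\sum_{j=1}^i(\kappa_j-\kappa_{j-1})\,g(Y_{t-t_{j-1}})\Big),
\]
where $Y$ runs through the stages in reverse order, and continues with potential $V_0$ after time $t$.

We have $\varepsilon\le F\le1$. In particular, $u_t\ge\varepsilon\ge e^{-CN}$ and $f_t\le e^{CN}$. Let $x\in\Omega$ and $|y-x|\le w$. Since $g$ is $C\sqrt N$-Lipschitz, $\tilde F\le e^{Cw\sqrt N}F$. Applying~\eqref{eq:harnack} with $p=N^{1/4}$, we get
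\[
u_t(y)\le\exp\big(C(pw^2+w\sqrt N+N/p)\big)\,u_t(x),
\]
and hence
\begin{equation}\label{eq:fharnack}
f^*(y)\le e^{CN^{3/4}}f^*(x).
\end{equation}

Next, let $i>m$ and $p'=1+1/N$. At the start of the $i$-th stage, $\pi_{\kappa_i}(f_t^{p'})\le\|f_t\|_\infty^{1/N}\le C$. By (F3), the supremum of $f_t$ over this stage has $\pi_{\kappa_i}$-integral at most $CN$. Comparing $\pi_{\kappa_i}$ with $\pi$ and summing over the stages gives $\pi(f^*)\le e^{C\eta N}$. We define
\[
S=S_0\cap\{f^*\le N\pi(f^*)\}.
\]
This set does not depend on $\phi$. Markov's inequality gives $\pi(S_0\setminus S)\le1/N$, and~\eqref{eq:fharnack} gives $f^*\le K:=e^{C\eta N}$ on $S^w$.

\paragraph*{Step 3: the interval $[t_*,T]$.}
Let $\phi$ be $S$-admissible. Consider a stage $i>m$ and write $\rho=\pi_{\kappa_i}$. Testing the forward equation for $f_t$ against $h_t$, and the backward equation for $h_t$ against $f_t$, gives
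\begin{align*}
\frac d{dt}\mu_t(h_t)&=\int(f_t\,\partial_th_t-\nabla h_t\cdot\nabla f_t)\,d\rho,\\
0&=\int(f_t\,\partial_th_t-\nabla h_t\cdot\nabla f_t)\,e^{\kappa_i\phi}d\rho.
\end{align*}
We subtract the second identity from the first. The factor $1-e^{\kappa_i\phi}$ is bounded by $C$ and supported in $S^w$, where $f_t\le K$. By the Cauchy--Schwarz inequality,
\[
\Big|\frac d{dt}\mu_t(h_t)\Big|\le C\sqrt K\Big(\|\partial_th_t\|_{L^2(\rho)}+\sqrt{\cE_\rho(h_t)\,I(\mu_t||\rho)}\Big).
\]
We integrate in time and use the Cauchy--Schwarz inequality again, together with Lemma~\ref{lem:energy} and~\eqref{eq:entropy}. This gives
\[
|\mu_T(h_T)-\mu_{t_*}(h_{t_*})|\le e^{C\eta N}\sqrt{T/\tau}\,\big(1+\sqrt{CN}\big)\le e^{C\eta N}\sqrt{T/\tau}.
\]
Combined with~\eqref{eq:early}, this proves (a).

\paragraph*{Part (b).}
Let the flow run on $[t_*,T]$, so that $\nu(\psi)=\pi^\phi_{1-\eta}(h_{t_*})$. For a piecewise constant schedule, Lemma~\ref{lem:energy} gives
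\[
|\pi^\phi_{1-\eta}(h_{t_*}-\psi)|\le e^{C\eta N}\int_{t_*}^T\|\partial_th_t\|_{L^2(\pi)}dt\le e^{C\eta N}\sqrt{T/\tau}.
\]
This bound does not depend on the number of stages. It extends to every schedule with values in $[1-\eta,1]$ by uniform approximation and Girsanov's theorem. Finally, Lemma~\ref{lem:field} and Chebyshev's inequality give $\pi_{1-\eta}(S_0^w)\le CN/q^2=CN^{-2/3}$. As $\phi$ is bounded and supported in $S_0^w$, we have $\TV(\pi^\phi_{1-\eta},\pi_{1-\eta})\le CN^{-2/3}$. \qed

\subsection{Proof of Proposition~\ref{prop:tilt}}
\label{app:tilt}

\paragraph*{Step 1: the region where the scores agree.}
Let $M=\{x\in\Omega:|\nabla g(x)|<G\}$. We claim that there is a constant $\Lambda\ge1$ such that any two Borel subsets of $M$ of $\pi$-mass at least $1/N$ are at distance less than $\Lambda G$.

Let $E$ be such a subset. Set $\chi=(1-\dist(\cdot,E)/G)_+$ and $\nu_E=\chi^2\pi/\pi(\chi^2)$. This measure is supported in $E^G\subset\Omega^{4\ell}$, where $|\nabla g|\le CG$. Hence
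\[
I(\nu_E||\mu_0)=\frac{\pi(|\chi\nabla g+2\nabla\chi|^2)}{\pi(\chi^2)}\le CG^2+\frac{8N}{G^2}\le CG^2.
\]
By (F1), $W_2(\nu_E,\mu_0)\le CG$. For two such sets, $\dist(E,E')\le2G+W_2(\nu_E,\nu_{E'})\le CG$, which proves the claim.

\paragraph*{Step 2: $\psi$ is almost constant on large balls.}
Let $\psi_1=P_{\tau-s_0}\ind_A$ and $v=P_{s_0}(\psi_1^2)-\psi^2$. Then $\pi(v)\le2s_0\cE_\pi(\psi_1)\le C/\tau$. The set
\[
R=\{x\in\Omega:v(x)\le\tau^{-1/2}\}
\]
therefore satisfies $\pi(R^c)\le C/N$. Let $x\in R$ and $|y-x|\le\Lambda G$. We apply~\eqref{eq:harnack} to the untempered diffusion, with $p=2$ and $F=|\psi_1(X_{s_0})-\psi(x)|$. Since $\E_xF\le\sqrt{v(x)}$, we obtain
\begin{equation}\label{eq:flat}
|\psi(y)-\psi(x)|\le\E_yF\le e^{C\Lambda^2\eta N}(\tau^{-1/4}+\varepsilon)^{1/2}+\varepsilon\le1/N,
\end{equation}
provided that $C_2$ is large enough.

We deduce that some $z_0\in[0,1]$ satisfies $\int_{M\cap R}|\psi-z_0|\,d\pi\le3/N$. This is trivial if $\pi(M\cap R)<2/N$. Otherwise, let $z_0$ be a median of $\psi$ under $\pi(\cdot\mid M\cap R)$. The set $M\cap R\cap\{\psi\le z_0\}$ has mass at least $1/N$. By~\eqref{eq:flat}, it is at distance at least $\Lambda G$ from $M\cap R\cap\{\psi>z_0+1/N\}$, so the latter has mass less than $1/N$ by Step 1. The same holds for $M\cap R\cap\{\psi<z_0-1/N\}$, and the bound follows.

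Let $S'=S\cap R$. By~\eqref{eq:S0}, the complement of $S'\cup(M\cap R)$ has mass at most $CN^{-2/3}$. Hence
\begin{equation}\label{eq:onemode}
\int_{\real^d\setminus S'}|\psi-z_0|\,d\pi\le CN^{-2/3}.
\end{equation}

\paragraph*{Step 3: tilting the level sets of $\psi$.}
For $z\in(0,1)$ let $A_z=\{\psi>z\}$. Set $E_z=A_z$ if $z\ge z_0$, and $E_z=A_z^c$ otherwise. With the notation of Lemma~\ref{lem:bump}, let $\phi_z=\Delta\,\chi_{E_z\cap S'}$. Both $\phi_z$ and $-\phi_z$ are $S$-admissible.

Suppose that $\phi_z(x)\ne\Delta\ind_{E_z}(x)$. If $x\in E_z$, then $x\notin S'$. If $x\notin E_z$, then $x$ is within distance $\Lambda G$ of a point of $E_z\cap R$, and~\eqref{eq:flat} gives $|\psi(x)-z|\le1/N$. Consequently,
\[
\TV\big(\pi^{\pm\phi_z},\pi^{\pm\Delta\ind_{E_z}}\big)\le C\,e(z),\qquad e(z):=\pi(E_z\setminus S')+\pi(|\psi-z|\le1/N).
\]
Since $\int_0^1\ind_{E_z}dz=|\psi-z_0|$, \eqref{eq:onemode} gives $\int_0^1e(z)dz\le CN^{-2/3}$.

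Up to their order, the two measures $\pi^{\pm\Delta\ind_{E_z}}$ are $\pi^{\pm\Delta\ind_{A_z}}$. With $p=\pi(A_z)$ and $a=e^\Delta-1$, a direct computation gives
\begin{align*}
\pi^{\Delta\ind_{A_z}}(\psi)-\pi^{-\Delta\ind_{A_z}}(\psi)&=\Big(\frac a{1+pa}+\frac a{1+(1-p)a}\Big)\Cov_\pi(\ind_{A_z},\psi)\\
&\ge\frac{4a}{2+a}\Cov_\pi(\ind_{A_z},\psi),
\end{align*}
where we used that the covariance is non-negative. Note that $a/(2+a)=\tanh(\Delta/2)$. For every $z$, the supremum in the proposition is therefore at least
\[
4\tanh(\Delta/2)\Cov_\pi(\ind_{A_z},\psi)-C\,e(z).
\]
Integrating over $z\in(0,1)$ and using $\int_0^1\ind_{A_z}dz=\psi$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:examples}}
\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:trap}}

Let $W_0(y)=\frac12(y_1-1)^2+(y_2-1)^2$. Its gradient flow from the origin is $(1-e^{-t},1-e^{-2t})$, which passes through $p=(1/2,3/4)$. The minimisers of $(1-\lambda)|y|^2/2+\lambda W_0(y)$ form the curve $\Gamma=\{(\lambda,2\lambda/(1+\lambda)):\lambda\in[0,1]\}$, which avoids $p$. We place a trap at $p$ by setting
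\[
W(y)=W_0(y)-Kr\,\chi(|y-p|^2/r^2),\qquad\chi(u)=e^{-1/(1-u)}\ind_{u<1},
\]
and we take $V_\pi(x)=NW(x/\sqrt N)$.

Use the variable $z=(y-p)/r$ and the time $t/r$. As $r\to0$, the gradient flow equation of $W$ converges locally in $C^1$ to
\[
\dot z=v+2K\chi'(|z|^2)z,\qquad v=-\nabla W_0(p)\ne0,
\]
and the point at which the trajectory from the origin enters the unit disc converges to $-v/|v|$. The limiting trajectory moves along the line $\real v$ to the first zero of the field. For large $K$ this zero is close to $z=0$ and is linearly stable. Fix such a $K$. Then fix $r$ so small that the gradient flow of $W$ from the origin converges to a non-degenerate local minimiser in $D=\{|y-p|\le r\}$, that $W>0$ on $D$, and that $D\cap\Gamma=\emptyset$. The unique global minimiser of $W$ is $(1,1)$.

For the untempered dynamics, $Y=X/\sqrt N$ solves $dY=-\nabla W(Y)dt+\sqrt{2/N}\,dB$, and $Y_0\to0$ in probability. With probability tending to $1$, it follows the gradient flow into the trap and stays near it until time $e^{\gamma N}$, for some $\gamma>0$ \citep[Chapters 2 and 4]{fw2012}. The rescaled target concentrates at $(1,1)$, which proves the second claim.

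Now take $\lambda_t=\min(t/T_0,1)$ and $T=T_0+3\log N$, and first replace $W$ by $W_0$. The noiseless rescaled dynamics are linear and contract at rate at least $1$, so they stay within $C/T_0$ of $\Gamma$. Their difference from $Y$ solves a stable linear equation, with initial value and noise of order $N^{-1/2}$ and forcing at most $N^{-7/10}$. It tends to $0$ in probability, uniformly on $[0,T]$ and in $\phi\in\Phi_\Delta$. For a large constant $T_0$, the process thus avoids $D$ with probability tending to $1$. The flows for $W$ and $W_0$ then differ by $o(1)$ in total variation, and so do the targets.

It remains to prove convergence for $W_0$. Comparing with the stationary diffusion on $[0,T_0]$ by Girsanov's theorem, and using that second moments are $O(N)$, gives $\KL(\mu^\phi_{T_0}||\pi^\phi)\le CN$. The potential of $\pi^\phi$ is $\frac12$-strongly convex, so (F1) gives $\KL(\mu_T^\phi||\pi^\phi)\le CNe^{-3\log N}\to0$. \qed

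\subsection{Proof of Proposition~\ref{prop:sqrt}}

Let $l=\log N$ and $k=1/(l\sqrt N)$. Fix a smooth $\vartheta$ which equals $y^2/2$ for $y\ge-1$, equals $2$ for $y\le-3$ and is monotone in between. Define
\[
U(x)=l\,\vartheta\big((|x|-\sqrt N)/\sqrt l\big),\qquad V_\pi(x)=(1+k)U(x)-kx^2/2.
\]
Assumption~\ref{ass:main} holds with fixed constants and $\Omega=\real$. For the constant schedule $\lambda=1/(1+k)$ we have $\pi_\lambda\propto e^{-U}$, and
\[
\pi\propto e^{-U+D},\qquad D(x)=k\big((x^2-N)/2-U(x)\big).
\]
On the set $M=\{||x|-\sqrt N|\le\sqrt l\}$, $D$ tends to $0$ uniformly, and $\int_Me^{-U}$ tends to a positive constant. Moreover, $D\le0$ for $|x|\le\sqrt N$, and $D=y/l$ for $|x|=\sqrt N+y$ with $y\ge0$. The integrals of $e^{-U}$ and of $e^{-U+D}$ over $M^c$ are therefore at most
\[
2\sqrt Ne^{-2l}+4\sqrt l\,e^{-l/2}+2\int_{\sqrt l}^\infty e^{-y^2/2+y/l}dy\longrightarrow0.
\]
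Hence $\TV(\pi_\lambda,\pi)\to0$. As $\lambda\to1$, also $\TV(\pi_\lambda^\phi,\pi^\phi)\to0$ uniformly in $\phi\in\Phi_\Delta$.

The function $U$ exceeds the convex function $(|x|-\sqrt N)_+^2/2$ by an amount between $0$ and $2l$. The Gibbs measure of this convex function has variance $O(N)$. A log-concave measure on $\real$ has Poincar\'e constant at most $12$ times its variance \citep{bobkov1999}. By (F2), $\pi_\lambda^\phi$ has Poincar\'e constant at most $CN^3$. Since $\mu_0/\pi_\lambda^\phi\le CN^2$, the $\chi^2$ divergence of $\mu_T^\phi$ from $\pi_\lambda^\phi$ at $T=N^4$ is at most $CN^2e^{-N/C}$. Thus $\Err_\Delta(\lambda)\to0$.

Finally, $\pi$ is even and concentrates on $M$, and its density on $[-1,1]$ is at most $Ce^{-k(N-1)/2}$. Let $\psi$ increase linearly from $0$ to $1$ on $[-1,1]$. As in the proof of Corollary~\ref{cor},
\[
\alpha(t)\ge\Var_\pi(\psi)-t\,\cE_\pi(\psi)\ge\tfrac14-o(1)-Ct\,e^{-\sqrt N/(2l)},
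\]
which tends to $1/4$ for $t=\exp(\sqrt N/(3l))$. \qed

\end{document}
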